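\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{fullpage}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\mG}{\mathbb{G}}
\newcommand{\mK}{\mathbb{K}}
\newcommand{\mH}{\mathbb{H}}
\newcommand{\mV}{\mathcal{V}}

\title[]{A short proof of the limit theorem for estimators combining survey data with population level information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the composite empirical likelihood estimator of Chaudhuri, Handcock and Rendall, which combines weighted survey data with known population moments. We give a short, self-contained proof that its estimating equation has a strongly consistent and asymptotically normal root, and that the estimator is asymptotically independent of its Lagrange multiplier. The root is found by minimizing the norm of the estimating function plus the squared distance from the true value. The second term makes the minimizer consistent, and the corner of the first makes it an exact root. No fixed point theorem, inverse function theorem or boundary estimate is needed. The argument also covers the pseudo-empirical likelihood estimator and the comparison of the two, and it extends to unbounded constraints.
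\end{abstract}

\maketitle

\section{Introduction}

A model fitted to survey data can often be estimated more precisely if some moments are known from a census or a register. Empirical likelihood \citep{owen} uses such moments by reweighting the sample until it reproduces them. For unequal probability samples, \citet{chen_sitter} proposed a \emph{pseudo-empirical likelihood} (CS) estimator, and \citet*{chr22} proposed a \emph{composite empirical likelihood} (CE) estimator. The main result of the latter paper, its Theorem 6.2, gives the existence, strong consistency and joint limit law of the CE estimator and its multiplier. Its Theorems 6.1 and 6.4 treat the CS estimator and compare the two. The covariance matrices are computed there, while the analytic details are referred to \citet{chr08}.

The main analytic task is to show that a nonlinear system has an exact root which tends to the true value. Several methods for this are known. \citet{qin_lawless} use the law of the iterated logarithm to compare the profile likelihood at the center and on the boundary of a shrinking ball. For general estimating equations, \citet{aitchison_silvey} use Brouwer's theorem and \citet{foutz} uses the inverse function theorem. The simplest earlier proofs we know use Banach's contraction theorem. See \citet{yuan_jennrich} and \citet{jacod_sorensen}, and the compact versions in \citet[Theorem 2.1]{ramos} and \citet[Section 13.3.1]{cui}.

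In this paper we replace that part of the proof by a single minimization. If $F_N$ is the averaged estimating function and the true value is placed at the origin, we minimize
\[
\norm{F_N(x)}+\norm{x}^2 .
\]
Comparison with $x=0$ shows that the minimizer is consistent. The first order condition then shows that it is a root.

The device is adapted from variational analysis. \citet{ekeland} solves an equation by applying his variational principle to the norm of its residual. \citet{hiriart} observed that in finite dimensions the principle amounts to adding an explicit penalty, and quadratic penalties appear in \citet{borwein_preiss}. We use none of their theorems, and we have not seen the device applied to the asymptotics of estimating equations. The later steps of our proof are classical. The linearization goes back to \citet{cramer}, and the link between moment constraints and regression residuals is familiar from \citet{chen_sitter} and \citet{hellerstein_imbens}.

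Section \ref{sec:model} specifies the estimators, and Section \ref{sec:pen} states the minimization lemma. In Section \ref{sec:asymp} we obtain the three theorems mentioned above, together with an extension. Section \ref{sec:disc} compares the argument with earlier ones. Complete proofs are in the Appendix.

\section{Model and Estimator Specification}\label{sec:model}

\subsection{Model specification}
Unit $i=1,\ldots,N$ has a data vector $V_i$. The parameter $\theta$, with true value $\theta_0$, enters through an estimating function $\psi_i(\theta)=\psi_\theta(V_i)$ of the same dimension as $\theta$. The population level information is the known mean $\gamma$ of a vector $g(V_i)$, and we put $h_i=g(V_i)-\gamma$. Vectors are columns, a prime denotes a Jacobian, and $\norm{\cdot}$ is the Euclidean norm or the corresponding operator norm.

\subsection{Estimator specification}
Let $\pi_i>0$ be the inclusion probability of unit $i$, let $d_i\propto 1/\pi_i$ be its design weight, and let $\nu_i=E[\pi_i\mid V_i]$ be its \emph{conditional visibility}. The CS and CE estimators, with multipliers $\lambda$ and $\kappa$, solve respectively
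\begin{align}
\sum_{i=1}^N\frac{d_i}{1+\lambda^Th_i}\begin{pmatrix}\psi_i(\theta)\\ h_i\end{pmatrix}&=0,\label{eq:CS}\\
\sum_{i=1}^N\frac{1}{\nu_i+\kappa^Th_i}\begin{pmatrix}\psi_i(\theta)\\ h_i\end{pmatrix}&=0.\label{eq:CE}
\end{align}
A common factor in the $d_i$ does not affect the roots of \eqref{eq:CS}. To treat the equations together, we write $x$ for $(\theta-\theta_0,\lambda)$ or $(\theta-\theta_0,\kappa)$ and $\phi_i(x)$ for the $i$th summand. Either equation then reads
\[
F_N(x):=\frac1N\sum_{i=1}^N\phi_i(x)=0 .
\]

\section{A penalized norm to locate the root}\label{sec:pen}

The following lemma involves no probability.

\begin{lem}\label{lem:root}
Let $B\subset\mathbb{R}^k$ be a closed ball of positive radius centered at $0$. Let $F_N:B\to\mathbb{R}^k$, $N\ge1$, be continuous maps which are differentiable in the interior of $B$. Suppose that, for a non-singular matrix $J$,
\begin{equation}\label{eq:cond}
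F_N(0)\to0\qquad\text{and}\qquad F_N'(y_N)\to J\quad\text{whenever } y_N\to0 .
\end{equation}
Let $x_N$ minimize $Q_N(x)=\norm{F_N(x)}+\norm{x}^2$ over $B$. Then
\begin{enumerate}
\item $x_N\to0$, and $F_N(x_N)=0$ for all large $N$,
\item $x_N=-J^{-1}F_N(0)+o(\norm{F_N(0)})$,
\item any sequence with the properties in $(1)$ equals $x_N$ for all large $N$. In particular the minimizer is eventually unique.
\end{enumerate}
\end{lem}
\begin{proof} Deferred to the Appendix.\end{proof}

The two exponents in $Q_N$ do the work. Near the origin the slope of $\norm{x}^2$ is small, whereas $\norm{F_N}$ has a slope bounded away from zero at every point which is not a root. The two terms can therefore balance only at a root. If the first term were squared, the minimizer would be a ridge-type compromise and would in general miss the root.

\section{Asymptotic properties of the estimators}\label{sec:asymp}

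For the equation under study we assume the following, on some closed ball $B$ of positive radius centered at $x=0$.
\begin{list}{}{}
\item[C.$1.$] The random functions $\phi_1,\phi_2,\ldots$ are i.i.d.
\item[C.$2.$] $E[\phi_1(0)]=0$ and $E\norm{\phi_1(0)}^2<\infty$.
\item[C.$3.$] Each $\phi_i$ is continuously differentiable on $B$, and $L_i=\sup_{x\in B\setminus\{0\}}\norm{\phi_i'(x)-\phi_i'(0)}/\norm{x}$ is integrable.
\item[C.$4.$] $J=E[\phi_1'(0)]$ exists and is non-singular.
\end{list}

These conditions follow from A.1--A.6 in Appendix B of \citet{chr22}. Condition C.1 is their A.1, read as a statement about random functions, which is how their proof uses it when it averages Jacobians. Their A.2, A.3 and A.6 give the zero mean, the smoothness and the rank of $J$. Their A.4 bounds $\norm{\phi_1}^3$, $\norm{\phi_1'}$ and the second derivatives of $\phi_1$ near $0$ by one integrable variable. This gives the moments in C.2 and C.4 and, by the mean value theorem, the integrability of $L_1$. We do not need their third moments or their condition A.5.

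\begin{lem}\label{lem:clt}
Under C.$1$--C.$4$ there are random vectors $x_N$ such that, with probability one, $x_N\to0$ and $F_N(x_N)=0$ for all large $N$. Moreover $N^{1/2}x_N\Rightarrow\mathcal{N}(0,E[\xi\xi^T])$, where $\xi$ solves $J\xi=-\phi_1(0)$.
\end{lem}

Write $\psi$, $\psi'$, $h$, $d$, $\nu$ for $\psi_1(\theta_0)$, $\psi_1'(\theta_0)$, $h_1$, $d_1$, $\nu_1$. For $j=1,2$ put
\begin{align*}
G&=E[d\psi'], & G^\star&=E[d^2\psi\psi^T], & K_j&=E[d^j\psi h^T], & H_j&=E[d^jhh^T],\\
\mG&=E[\psi'/\nu], & \mG^\star&=E[\psi\psi^T/\nu^2], & \mK_2&=E[\psi h^T/\nu^2], & \mH_2&=E[hh^T/\nu^2].
\end{align*}
We can now state the main theorem and its counterpart for the CS estimator.

\begin{thm}[{\citealp[Theorem 6.2]{chr22}}]\label{thm:CE}
Let \eqref{eq:CE} satisfy C.$1$--C.$4$. With probability one it has a solution $(\hat\theta^{(N)}_{CE},\hat\kappa^{(N)})$ for all large $N$, and these solutions can be chosen so that, as $N\to\infty$,
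\begin{enumerate}
\item $(\hat\theta^{(N)}_{CE},\hat\kappa^{(N)})\to(\theta_0,0)$ almost surely,
\item $N^{1/2}(\hat\theta^{(N)}_{CE}-\theta_0)\Rightarrow\mathcal{N}(0,\mV_{CE})$, with $\mV_{CE}=\mG^{-1}(\mG^\star-\mK_2\mH_2^{-1}\mK_2^T)(\mG^T)^{-1}$,
\item $N^{1/2}\hat\kappa^{(N)}\Rightarrow\mathcal{N}(0,\mH_2^{-1})$,
\item the convergence in $(2)$ and $(3)$ is joint, and the two limits are independent.
\end{enumerate}
\end{thm}

\begin{thm}[{\citealp[Theorem 6.1]{chr22}}]\label{thm:CS}
Let \eqref{eq:CS} satisfy C.$1$--C.$4$. With probability one it has a solution $(\hat\theta^{(N)}_{CS},\hat\lambda^{(N)})$ for all large $N$, and these solutions can be chosen so that, as $N\to\infty$,
\begin{enumerate}
\item $(\hat\theta^{(N)}_{CS},\hat\lambda^{(N)})\to(\theta_0,0)$ almost surely,
\item $N^{1/2}(\hat\theta^{(N)}_{CS}-\theta_0)\Rightarrow\mathcal{N}(0,\mV_{CS})$, with
\[
\mV_{CS}=G^{-1}\left(G^\star-K_1H_1^{-1}K_2^T-K_2H_1^{-1}K_1^T+K_1H_1^{-1}H_2H_1^{-1}K_1^T\right)(G^T)^{-1},
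\]
\item $N^{1/2}\hat\lambda^{(N)}\Rightarrow\mathcal{N}(0,H_1^{-1}H_2H_1^{-1})$,
\item the joint limit is normal, with cross covariance $G^{-1}(K_1H_1^{-1}H_2-K_2)H_1^{-1}$.
\end{enumerate}
\end{thm}

The function $Q_N$ depends on the unknown $\theta_0$ and serves only in the proof. By Lemma \ref{lem:root}(3), the limit laws hold for every strongly consistent sequence of solutions, however it is computed.

\subsection{The case where the two estimators use the same weights}

\begin{thm}[{\citealp[Theorem 6.4]{chr22}}]\label{thm:gain}
Let both equations satisfy C.$1$--C.$4$, and let $\nu_i=\pi_i$ for all $i$. Then $\mV_{CS}-\mV_{CE}$ is non-negative definite. It is zero if and only if $\hat\theta^{(N)}_{CS}$ and $\hat\lambda^{(N)}$ are asymptotically independent.
\end{thm}

\subsection{The case of unbounded constraints}
This subsection is not needed for the results above. Calling the multiplier $\kappa$ in both cases, we can write the summands as
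\[
\phi_i(x)=\frac{1}{1+\kappa^Tz_i}\begin{pmatrix}m_i(\theta)\\ u_i\end{pmatrix},
\qquad
(m_i,u_i,z_i)=\begin{cases}(d_i\psi_i,\ d_ih_i,\ h_i)&\text{for CS},\\ (\psi_i/\nu_i,\ h_i/\nu_i,\ h_i/\nu_i)&\text{for CE}.\end{cases}
\]
If $B$ has radius $\rho$ and $\norm{z_i}>1/\rho$, then $\phi_i$ has a pole in $B$. So C.3, and with it the original assumptions, forces $z_i$ to be bounded. A rescaling removes this restriction, as well as any condition on second derivatives.

\begin{thm}\label{thm:unb}
The results of this section remain true if C.$1$ and C.$3$ are replaced by the following conditions.
\begin{enumerate}
\item The triples $(m_i(\cdot),u_i,z_i)$ are i.i.d.
\item For some $\rho\in(0,1)$, each $m_i$ is continuously differentiable on $\norm{\theta-\theta_0}\le\rho$, and the supremum $\Lambda_i$ of $\norm{m_i'}$ over this ball is integrable.
\item $m_1(\theta_0)$, $u_1$ and $z_1$ have finite moments of some order $s>2$.
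\end{enumerate}
\end{thm}

Controlling the denominators through $\max_i\norm{z_i}$ is standard in empirical likelihood \citep{owen}, and \citet{qin_lawless} allow unbounded constraints under third moment conditions.

\section{Discussion}\label{sec:disc}

A contraction proof of existence and consistency has five steps. One introduces the map $x\mapsto x-J^{-1}F_N(x)$, finds a ball on which its Lipschitz constant is eventually below one, checks that it maps this ball into itself, applies Banach's theorem, and shows that the fixed point tends to zero. Proofs by Brouwer's theorem also need an invariant ball. Proofs which minimize $\norm{F_N}^2$, as in the treatment of the inverse function theorem by \citet{spivak}, or which maximize a profile likelihood, need an estimate on the boundary of a ball. In each case a quantitative bound on a well chosen neighborhood must come before the root.

The penalty makes these steps unnecessary. Consistency comes first, from the inequality $Q_N(x_N)\le Q_N(0)$, and uses no derivative. Existence then follows from the Jacobian at the single point $x_N$. There is no radius or constant to choose, and the only existence theorem used is that a continuous function attains its minimum on a closed ball. From probability, Theorems \ref{thm:CE}--\ref{thm:gain} need only the ordinary strong law, the central limit theorem and Slutsky's lemma. The conclusion of Lemma \ref{lem:root} is essentially known \citep[compare][Theorems 2.5, 2.6 and 2.11]{jacod_sorensen}, and our contribution is the shorter route to it.

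We have kept the i.i.d.\ framework of \citet{chr22}, in which the $\nu_i$ are treated as given. Dependent designs and the error from estimating the $\nu_i$ are not covered.

\appendix
\section{Proofs}

The first three proofs make up the whole argument for the main theorem.

\medskip
\noindent{\bf Proof of Lemma \ref{lem:root}}
\begin{proof}
We have $\norm{x_N}^2\le Q_N(x_N)\le Q_N(0)=\norm{F_N(0)}\to0$. So $x_N\to0$, and $x_N$ is interior to $B$ for large $N$. If $F_N(x_N)\ne0$ for such an $N$, then $Q_N$ is differentiable at $x_N$ and its gradient vanishes:
\[
F_N'(x_N)^Te_N+2x_N=0,\qquad e_N=F_N(x_N)/\norm{F_N(x_N)} .
\]
If this happened for infinitely many $N$, then \eqref{eq:cond} would give $J^Te_N\to0$ along them. That is impossible, since $\norm{e_N}=1$ and $J$ is non-singular. This proves (1).

Now let $y_N\to0$. The mean value theorem, applied to each coordinate, gives $F_N(x_N)-F_N(y_N)=J_N(x_N-y_N)$, where each row of $J_N$ is the corresponding row of $F_N'$ at a point between $x_N$ and $y_N$. By \eqref{eq:cond}, $J_N\to J$. Hence $x_N-y_N=-J_N^{-1}F_N(y_N)$ for large $N$. Taking $y_N=0$ gives (2), and taking $y_N$ to be roots gives (3).
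\end{proof}

\noindent{\bf Proof of Lemma \ref{lem:clt}}
\begin{proof}
By the strong law, almost surely $F_N(0)\to0$, $F_N'(0)\to J$ and $\bar L_N=N^{-1}\sum_{i\le N}L_i\to E[L_1]$. Since
\[
\norm{F_N'(y)-J}\le\norm{F_N'(0)-J}+\bar L_N\norm{y},
\]
condition \eqref{eq:cond} holds almost surely. Lemma \ref{lem:root} gives roots $x_N\to0$ with
\[
N^{1/2}x_N=-J^{-1}N^{1/2}F_N(0)+o\bigl(\norm{N^{1/2}F_N(0)}\bigr)\qquad\text{almost surely}.
\]
The central limit theorem for $N^{1/2}F_N(0)$ and Slutsky's lemma give the limit law.

To make $x_N$ measurable, define its $j$th coordinate as the least $j$th coordinate of a minimizer. By Lemma \ref{lem:root}(3) this changes nothing for large $N$. That coordinate is at most $a$ exactly when the continuous function $Q_N$ has the same infimum over $\{x\in B:x_j\le a\}$ as over $B$, which is a measurable event.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:CE}}
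\begin{proof}
Lemma \ref{lem:clt} gives existence, (1) and joint normality, so it remains to find the covariance of $\xi=(\xi_\theta,\xi_\kappa)$. With $m=\psi/\nu$ and $u=h/\nu$, the equation $J\xi=-\phi_1(0)$ is
\[
\mG\xi_\theta-\mK_2\xi_\kappa=-m,\qquad \mH_2\xi_\kappa=u .
\]
This system is triangular, so $\mG$ and $\mH_2$ are non-singular by C.4, and
\[
\xi_\kappa=\mH_2^{-1}u,\qquad \xi_\theta=-\mG^{-1}r,\qquad\text{where } r=m-\mK_2\mH_2^{-1}u .
\]
Now $E[uu^T]=\mH_2$, which gives (3). Since $E[mu^T]=\mK_2$, we have $E[ru^T]=0$, which gives (4). Finally $E[rr^T]=E[rm^T]=\mG^\star-\mK_2\mH_2^{-1}\mK_2^T$, which gives (2).
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:CS}}
\begin{proof}
Apply Lemma \ref{lem:clt} again, now with $m=d\psi$ and $u=dh$. The system is $G\xi_\theta-K_1\xi_\lambda=-m$, $H_1\xi_\lambda=u$. Thus $\xi_\lambda=H_1^{-1}u$ and $\xi_\theta=-G^{-1}r_1$, where $r_1=m-K_1H_1^{-1}u$. The stated covariances follow from $E[mm^T]=G^\star$, $E[mu^T]=K_2$ and $E[uu^T]=H_2$.
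\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:gain}}
\begin{proof}
Scale the design weights so that $d_i=1/\pi_i=1/\nu_i$. Then $m$ and $u$ are the same in the last two proofs, and $G=\mG$, $K_2=\mK_2$, $H_2=\mH_2$. Hence $r_1=r+Du$ with $D=K_2H_2^{-1}-K_1H_1^{-1}$. Since $E[ru^T]=0$,
\[
\mV_{CS}-\mV_{CE}=(G^{-1}D)H_2(G^{-1}D)^T,
\]
and the cross covariance in Theorem \ref{thm:CS} is $-G^{-1}DH_2H_1^{-1}$. As $H_2$ is positive definite, the first matrix is non-negative definite, and each of the two vanishes exactly when $D=0$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:unb}}
\begin{proof}
Only Lemma \ref{lem:clt} has to be proved again. Let $B$ have radius $\rho$, and put
\[
a_N=1+\max_{i\le N}\norm{z_i},\qquad \tilde F_N(y)=a_NF_N(y/a_N).
\]
At the point $y/a_N$ we have $|\kappa^Tz_i|\le\norm{y}$ for all $i\le N$, so $\tilde F_N$ has no pole in $B$. It suffices to verify \eqref{eq:cond} for $\tilde F_N$ almost surely. Indeed, the roots given by Lemma \ref{lem:root}, divided by $a_N\ge1$, then have properties (1) and (2) of that lemma for $F_N$, and the proof of Lemma \ref{lem:clt} ends as before.

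Since $E\norm{z_1}^s<\infty$, the Borel--Cantelli lemma gives $a_N=o(N^{1/s})$ almost surely. The Marcinkiewicz--Zygmund strong law \citep[Section 5.2]{chow_teicher} states that partial sums of centered i.i.d.\ variables with a finite moment of order $p\in[1,2)$ are almost surely $o(N^{1/p})$. With $1/p=1-1/s$ it gives $F_N(0)=o(N^{-1/s})$. Thus $\tilde F_N(0)\to0$.

Next let $y_N\to0$. Write $y_N/a_N=(\theta_N-\theta_0,\kappa_N)$ and $w_i=1/(1+\kappa_N^Tz_i)$. Then $\max_{i\le N}|w_i-1|\to0$ and
\begin{equation}\label{eq:jac}
\tilde F_N'(y_N)=\frac1N\sum_{i=1}^N\begin{pmatrix}w_im_i'(\theta_N)&-w_i^2m_i(\theta_N)z_i^T\\ 0&-w_i^2u_iz_i^T\end{pmatrix}.
\end{equation}
We have $\norm{m_i(\theta_N)-m_i(\theta_0)}\,\norm{z_i}\le\Lambda_i\norm{y_N}$, and the averages of the $\Lambda_i$ are bounded. For each rational $\delta\in(0,\rho)$ the strong law also gives
\[
\limsup_{N\to\infty}\frac1N\sum_{i=1}^N\norm{m_i'(\theta_N)-m_i'(\theta_0)}\le E\Bigl[\sup_{\norm{\theta-\theta_0}\le\delta}\norm{m_1'(\theta)-m_1'(\theta_0)}\Bigr],
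\]
and the right side tends to $0$ with $\delta$ by dominated convergence. So replacing $\theta_N$ by $\theta_0$ changes \eqref{eq:jac} by $o(1)$. Replacing the $w_i$ by $1$ then makes another change of $o(1)$, because the averages of $\norm{\phi_i'(0)}$ are bounded. What remains is $F_N'(0)$, which tends to $J$. Only countably many strong laws were used, and none of them involves the sequence $y_N$. Hence \eqref{eq:cond} holds almost surely.
\end{proof}

\end{document}
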